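\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Atoms and Smooth Densities of the Consensus Value in Switching Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distribution of the value on which $n$ agents agree when they average over independent directed Erd\H{o}s--R\'enyi graphs with a fixed link probability $p\in(0,1)$. Each agent gives weight $b>0$ to itself and weight one to each neighbor. For every algebraic $b$, and all $n$ that are large in terms of $p$ and $b$, we prove a dichotomy. If $b$ is an algebraic integer, agreement is reached in finite time almost surely and the consensus value is purely atomic. Otherwise, for every nonconstant initial condition, the consensus value has a density with at least $cn/\log^2 n$ continuous derivatives, where $c=c(p,b)>0$. This order is optimal up to a factor of order $\log n$ in the worst case over initial conditions. In the smooth case, if no single agent dominates the initial disagreement, the standardized density and each of its derivatives converge uniformly to their Gaussian counterparts.
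\end{abstract}

\section{Introduction}

Repeated local averaging is a basic tool of distributed computation and control, and a standard model of opinion formation. When the links are random and directed, the agents still agree under weak connectivity assumptions \cite{TJ08}. However, the value on which they agree is a random variable, and its distribution determines the accuracy of the algorithm.

Most of what is known about this distribution concerns its first two moments. Tahbaz-Salehi and Jadbabaie \cite{TJ10} express them through eigenvectors of the moments of the weight matrix. Preciado, Tahbaz-Salehi, and Jadbabaie \cite{PTJ09} evaluate them for switching directed Erd\H{o}s--R\'enyi graphs and pose the problem of characterizing the whole distribution; see also \cite{PTJ10}. Frasca and Hendrickx \cite{FH13} bound the variance on general topologies. Explicit laws are known in special cases, such as matrices with suitable Dirichlet rows \cite{CL94}. When each step involves only finitely many possible matrices, even the existence of a density is delicate. For instance, two agents who listen to each other in random order with a fixed gain produce a Bernoulli convolution, which is singular for some gains with heavy overlap \cite{Erd39}.

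In this paper we determine the type of the distribution in the model of \cite{PTJ09}, with the unit self-loop replaced by a self-loop of weight $b>0$. Fix $p\in(0,1)$ and an algebraic number $b$, and let $n$ be sufficiently large. We prove the following.
\begin{enumerate}
\item If $b$ is an algebraic integer, the consensus value is purely atomic (Theorem~\ref{thm:atomic}).
\item If $b$ is not an algebraic integer, then for every nonconstant initial condition the consensus value has a density with at least $cn/\log^2 n$ continuous derivatives (Theorem~\ref{thm:smooth}). For some initial conditions it has at most $Cn/\log n$ (Proposition~\ref{prop:limits}).
\item In the second case the standardized density converges to the Gaussian density, with all derivatives, provided that each agent's initial deviation from the average is at most $1/\log n$ times the Euclidean norm of all the deviations (Theorem~\ref{thm:llt}).
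\end{enumerate}
Thus the rule $b=1$ of \cite{PTJ09} gives a discrete law, while every rational non-integer weight, however close to one, gives a smooth law on all large networks. The second statement fails for some transcendental weights (Proposition~\ref{prop:limits}).

The consensus value is a linear projection of a self-affine measure, so the closest work on the second statement is in fractal geometry. Li and Sahlsten \cite{LS20} prove power Fourier decay for a broad class of self-affine measures, with a positive exponent that is not shown to be large enough to give a density. Densities are obtained for classes of self-similar measures in \cite{LV16,KK24}, for projections of self-similar measures in \cite{JS26}, and for all line projections of certain planar self-affine measures in \cite{ARW26}. The maps considered here are non-conformal, contract strongly, overlap, and can be extremely close to singular. We obtain a Fourier decay exponent that is almost linear in the dimension and holds in every direction. We know of no earlier result that gives a density for this model.

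The proof follows the scheme of averaging, flattening, and separation described by Baker, Khalil, and Sahlsten \cite{BKS24}. It borrows cancellation between branches from Dolgopyat \cite{Dol98}, and the counting of exceptional frequencies from Erd\H{o}s and Kahane \cite{Erd40,Kah71}. The new step is to do this count backward in time, where a random-matrix estimate turns it into a subcritical branching process. This is what makes the exponent large.

Section~\ref{sec:model} describes the model. Section~\ref{sec:atomic} treats the atomic case and Section~\ref{sec:smooth} the smooth case. Section~\ref{sec:large} proves the Gaussian limit and shows how far the results can be improved. Section~\ref{sec:concl} concludes, and the Appendix proves two estimates on the weight matrices.

\section{Consensus Over Switching Random Graphs}\label{sec:model}

\subsection{The Model}

Fix $p\in(0,1)$ and $b>0$. Let $A=[a_{ij}]$ be an $n\times n$ matrix with zero diagonal and independent Bernoulli$(p)$ entries elsewhere. We say that $i$ \emph{listens to} $j$ if $a_{ij}=1$. Put $d_i=\sum_j a_{ij}$, $D=\mathrm{diag}(d_i)$, and
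\[
G=A+bI,\qquad W=(D+bI)^{-1}G .
\]
With independent copies $W_1,W_2,\dots$ of $W$, the agents update their states by
\[
x(k)=W_k\,x(k-1).
\]
The complete graph occurs infinitely often and gives a positive matrix. Hence $W_k\cdots W_1\to\one\pi^T$ almost surely, for a random probability vector $\pi$. The \emph{consensus value} is $x^*=\pi^Tx(0)$, where $x(0)$ is deterministic.

If $W$ is independent of $\pi$, then $W^T\pi$ has the law of $\pi$. Therefore the entire function $\phi(y)=\E e^{\ii\pi^Ty}$ satisfies
\begin{equation}\label{eq:phi}
\phi(y)=\E\,\phi(Wy),\qquad \phi(y+z\one)=e^{\ii z}\phi(y)\qquad(y\in\mathbb C^n,\ z\in\mathbb C).
\end{equation}
The characteristic function of $x^*$ is $t\mapsto\phi(t\,x(0))$.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $|\cdot|_\infty$ for the maximum norm. Let $\Pi=I-\one\one^T/n$, so that $\Pi W=\Pi W\Pi$. The \emph{disagreement} of $y$ is $\|y\|=|\Pi y|$. A \emph{ball} always means a set $\{y\in\R^n:\|y-z\|\le r\}$. Positive constants $c,C$ depend only on $p$ and $b$ and may change from line to line. Throughout, $n$ is large in terms of $p$ and $b$.

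\subsection{Estimates for the Weight Matrices}

The next two lemmas hold for every $b>0$ and are proved in the Appendix. Put $\sigma=\sqrt{(1-p)/(np)}$.

\begin{lemma}\label{lem:step}
There are constants $C_0,\beta>0$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-cn}$, all $d_i\ge np/2$, all entries of $W$ are at most $C_0/n$, and $|W\Pi|\le Cn^{-1/2}$.
\item[(b)] For each $y$, we have $\PP(\|Wy\|<0.9\sigma\|y\|)\le e^{-cn}$.
\item[(c)] For each $z$ with $\|z\|>0$,
\[
\PP\bigl(\exists y:\ \|Wy-z\|\le\|z\|/100\ \text{ and }\ \|Wy\|\ge0.9\sigma\|y\|\bigr)\le e^{-\beta n}.
\]
\end{enumerate}
\end{lemma}

Part (b) says that a given state is rarely contracted much more than usual. Part (c) says that the preimage of a given target almost always is.

Let $\mathcal S$ be the set of probability vectors whose entries are at most $C_0/n$. On the event in (a), $W^T$ maps every probability vector into $\mathcal S$. In particular, $\PP(\pi\notin\mathcal S)\le e^{-cn}$.

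\begin{lemma}\label{lem:mid}
There are constants $c_0,c_1\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] Let $w\in\mathcal S$, and let $\mathcal M$ be a set of disjoint pairs $\{j,l\}$ with $|y_j-y_l|\le c_0n^2$. Then
\[
|\E e^{\ii w^TWy}|\le\exp\Bigl(-cn^{-3}\sum_{\{j,l\}\in\mathcal M}(y_j-y_l)^2\Bigr)+e^{-cn}.
\]
\item[(b)] If $w\in\mathcal S$ and $\|y\|\le c_1n^3$, then $|\E e^{\ii w^TW_2W_1y}|\le e^{-c\|y\|^2/n^4}+e^{-cn}$.
\item[(c)] Fix an integer $K\ge4$. If $w$ is a probability vector and $c_1n^3\le\|y\|\le n^K$, then $|\E e^{\ii w^TW_{2K}\cdots W_1y}|\le e^{-cn}$. Here $c$ and the lower bound on $n$ may depend on $K$.
\end{enumerate}
\end{lemma}

\section{Atomic Consensus Values}\label{sec:atomic}

For $b=1$, the complete graph produces exact agreement in one step. For other weights it does not, and a construction is needed. Finite-time consensus with freely chosen weights is studied in \cite{HSJ15}; here only the graphs can be chosen.

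In this section $b$ is an algebraic integer of degree $g$, so $\Z[b]$ is generated as a group by $1,b,\dots,b^{g-1}$. A \emph{schedule} is a finite sequence of directed graphs. An agent that listens to nobody keeps its value, so a schedule on some of the agents can be run in any larger network.

\begin{lemma}\label{lem:copies}
For every $L$, there is a schedule on some finite set of agents after which $L$ designated agents agree, whatever the initial condition.
\end{lemma}

\begin{IEEEproof}
We first take $L=2$. Consider a set of $N$ sites, consisting of a site $0$ and large disjoint sets $F_1,\dots,F_g$. We construct matrices $S_1,\dots,S_{g+1}$, with entries in $\{0,\pm1\}$ and zero diagonal, such that the row vectors
\[
u_0=e_0^T,\qquad u_t=u_{t-1}(bI+S_t)
\]
satisfy $u_{g+1}=0$.

For $t\le g$, pick a site where $u_{t-1}$ equals one. Let $S_t$ have ones in the row of that site and the columns $F_t$, and zeros elsewhere. Then $u_g$ equals $b^g$ at site $0$ and $b^{g-t}$ on $F_t$. Each number $-b\,u_g(j)$ is an integer combination of $1,\dots,b^{g-1}$. If the sets $F_t$ are large enough, we can therefore choose column $j$ of $S_{g+1}$ so that $\sum_{i\ne j}u_g(i)S_{g+1}(i,j)=-b\,u_g(j)$. This gives $u_{g+1}=0$.

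Now assign two agents $i^+,i^-$ to each site, and add $N$ spare agents. To implement a matrix $S$, let $i^\pm$ listen to $j^\pm$ if $S(i,j)=1$, and to $j^\mp$ if $S(i,j)=-1$. Let $i^+$ and $i^-$ also listen to a common set of spare agents, so that each listens to exactly $N$ agents. The vector of differences $x_{i^+}-x_{i^-}$ is then multiplied by $(bI+S)/(b+N)$. After $S_{g+1},\dots,S_1$ are implemented in this order, agents $0^+$ and $0^-$ agree.

To pass from $L$ to $2L$, create $3N$ disjoint groups of $L$ agreeing agents. Run $L$ copies of the schedule above, each using one agent from every group. The copies have identical inputs, so $2L$ agents end up agreeing.
\end{IEEEproof}

\begin{lemma}\label{lem:absorb}
There is an $L$ such that, for each $l\ge L$, some schedule on $l+1$ agents produces exact agreement from every state in which the last $l$ agents agree.
\end{lemma}

\begin{IEEEproof}
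The dynamics is linear and fixes $\one$. We may thus start from $(1,0,\dots,0)$, and rescale or shift all values between steps. Call a large set of agents with a common value a \emph{pool}. Agents that are not mentioned in a step listen to nobody.

First, let half of the zero agents listen to the first agent, and multiply all values by $b+1$. This creates pools with values $0$ and $1$. Next, let three large groups of zero agents each listen to two members of these pools, of which none, one, or two have value $1$. Multiply by $b+2$ and subtract $1$. There are now pools with values $0$ and $\pm1$.

Suppose there are pools with values $0,\pm1,\dots,\pm b^{t-1}$. Let every member of the nonzero pools listen to one zero agent. Let one third of the zero pool listen to an agent with value $1$, and another third to an agent with value $-1$. After multiplication by $b+1$, there are pools with values $0,\pm1,\dots,\pm b^t$.

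After $g-1$ such steps, all agents have values in a finite subset of $\Z[b]$ that does not depend on $l$. The pools with values $\pm1,\dots,\pm b^{g-1}$ are arbitrarily large when $l$ is large. So each agent, with value $v$ say, can listen to a set of other agents whose values sum to $-bv$. All values then become zero.
\end{IEEEproof}

\begin{theorem}\label{thm:atomic}
Let $b>0$ be an algebraic integer, $p\in(0,1)$, and $n\ge n_0(b)$. Almost surely, $W_k\cdots W_1$ has rank one for some finite $k$. Consequently $\pi$ is purely atomic, and so is $x^*$ for every $x(0)$.
\end{theorem}

\begin{IEEEproof}
Use Lemma~\ref{lem:copies} to make $L$ agents agree, and Lemma~\ref{lem:absorb} to add the others one at a time. The product of the matrices of this schedule has equal rows. The schedule has positive probability, so it almost surely occurs as a block of consecutive graphs. Hence $\pi^T$ is almost surely a row of one of the countably many finite products.
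\end{IEEEproof}

\section{Density of the Consensus Value}\label{sec:smooth}

In this section $b>0$ is algebraic and is not an algebraic integer. By \eqref{eq:phi}, a frequency $y$ evolves by the consensus dynamics itself. We show that $\phi$ gains an exponentially small factor whenever the frequency leaves a sparse \emph{resonant} set, and that it is very unlikely to stay in that set. We begin with the estimates that use the arithmetic of $b$.

\subsection{Nearly Singular Weight Matrices}

Let $U$ be a $k\times k$ integer matrix with $1\le k\le n$ and entries bounded by $n$ in modulus. We claim that
\begin{equation}\label{eq:liouville}
|(U+bI)v|\ge n^{-Ck}|v|\qquad(v\in\R^k).
\end{equation}
Indeed, $\det(U+bI)$ is a monic integer polynomial in $b$, so it is nonzero. Choose a positive integer $a$ such that $ab$ is an algebraic integer. Then $a^k\det(U+bI)$ is a nonzero algebraic integer of $\mathbb Q(b)$ whose conjugates have modulus at most $(Cn^2)^k$. Its field norm has modulus at least one, so $|\det(U+bI)|\ge n^{-Ck}$. All singular values of $U+bI$ are at most $Cn^2$, and \eqref{eq:liouville} follows. In particular, every realization of $W$ is invertible.

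Put $\bar p=\max(p,1-p)$. The next proof uses a maximal dissociated set, as in inverse Littlewood--Offord theory \cite{TV09}.

\begin{lemma}\label{lem:small}
There is a number $\gamma=c/\log n$ with the following property. Let $|v|_\infty=1$ and $\delta>0$, and suppose that $|G_0v|_\infty\le\delta$ for some realization $G_0$ of $G$. Then $\PP(|(Gv)_i|\le\delta)\le C\delta^\gamma$ for every $i$.
\end{lemma}

\begin{IEEEproof}
We may assume $\delta<1/2$. Choose a maximal set $S$ that contains an index with $|v_j|=1$ and satisfies
\[
\Bigl|\sum_{j\in S}\epsilon_jv_j\Bigr|>2\delta\qquad\text{for all nonzero }\epsilon\in\{0,\pm1\}^S .
\]
By maximality, $v=\Theta v_S+e$, where $\Theta$ has entries in $\{0,\pm1\}$ and $|e|_\infty\le2\delta$. Write $G_0=A_0+bI$, and let $U$ consist of the rows of $A_0\Theta$ indexed by $S$. Then $|(U+bI)v_S|_\infty\le(2n+1)\delta$. Since $|v_S|\ge1$ and $|S|\ge1$, \eqref{eq:liouville} gives $|S|\ge c\log(1/\delta)/\log n$.

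Condition on the entries $a_{ij}$ with $j\notin S$. Different choices of the other entries of row $i$ give values of $(Gv)_i$ more than $2\delta$ apart. So at most one choice is favorable, and its probability is at most $\bar p^{\,|S|-1}$.
\end{IEEEproof}

\begin{lemma}\label{lem:neg}
If $\|y\|>0$ and $0<s\le\gamma n/4$, then $\E(\|y\|/\|Wy\|)^s\le2n^{Cs}$.
\end{lemma}

\begin{IEEEproof}
Assume $y\perp\one$ and $|y|=1$, and let $0<\delta<1$. If $\|Wy\|\le\delta$, then $|W(y-z\one)|_\infty\le2\delta$ for some $z$ in a fixed $\delta$-net of $[-1,1]$ with at most $3/\delta$ points. Since $|y-z\one|_\infty\ge n^{-1/2}$, the vector $v=(y-z\one)/|y-z\one|_\infty$ then satisfies $|Gv|_\infty\le n^2\delta$.

For each $z$, either this last event is impossible or Lemma~\ref{lem:small} applies to each of the independent rows. As $n^\gamma$ is a constant larger than one, we get
\[
\PP(\|Wy\|\le\delta)\le(3/\delta)\,(n^C\delta)^{\gamma n}.
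\]
After increasing $C$, this gives $\PP(\|Wy\|\le tn^{-C})\le t^{\gamma n/2}$ for $0<t\le1$. Integrating this tail bound proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
There is a function $M(W)\ge1$ with $\E M(W)^{\gamma/4}\le e^{C\log^2n}$, such that the preimage under $W$ of any ball of radius $r$ is covered by $M(W)$ balls of radius $4n^{5/2}r$.
\end{lemma}

\begin{IEEEproof}
Let $\lambda_1,\dots,\lambda_n$ be the singular values of $G$, and put $M=\prod_j\lceil1/(2n\lambda_j)\rceil$. If $\|Wy\|\le1$, then $|G(y-z\one)|\le2n$ for some $z$. The ellipsoid $\{|Gy|\le2n\}$ is covered by $M$ cubes of side $8n^2$ aligned with its axes. Scaling and translation give the covering statement.

Let $N$ be the number of $\lambda_j$ smaller than $1/(2n)$. For a set $J$ of rows, let $V_J$ be the volume spanned by the rows of $G$ outside $J$, divided by $|\det G|$. The sum of $V_J^2$ over $|J|=k$ is the $k$th elementary symmetric function of the $\lambda_j^{-2}$. Hence
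\[
M\le\sum_{|J|=k}V_J\qquad\text{on }\{N=k\}.
\]

Expose first the rows outside $J$, and then the rows in $J$ one by one. Then $V_J=\prod_{i\in J}\delta_i^{-1}$, where $\delta_i$ is the distance from row $i$ to the span of the rows exposed before it. Given these earlier rows, assign arbitrary admissible values to all remaining rows except row $i$. Choose $v$ orthogonal to the resulting $n-1$ rows, with $|v|_\infty=1$. Then $\delta_i\ge|(Gv)_i|/\sqrt n$. If some value of row $i$ makes $|(Gv)_i|\le\delta$, the hypothesis of Lemma~\ref{lem:small} holds. So, conditionally on the earlier rows, $\PP(\delta_i\le t)\le Ct^\gamma$ for all $t>0$, and $\E\delta_i^{-\gamma/2}\le C$. It follows that
\begin{equation}\label{eq:vol}
\E\Bigl(\sum_{|J|=k}V_J\Bigr)^{\gamma/2}\le\binom nkC^k .
\end{equation}

Next we bound $\PP(N\ge k)$ by a variant of Odlyzko's argument \cite{Odl88}. Every $k$-dimensional subspace of $\R^n$ has a basis $(u^j)_{j\in J}$, with $|J|=k$, whose coordinates in $J$ form the identity matrix and whose entries are at most one in modulus. To see this, choose a minor of maximal modulus and use Cramer's rule.

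If $N\ge k$, apply this fact to the span of $k$ left singular vectors with singular values below $1/(2n)$. We obtain a set $J$ of $k$ rows, each at distance less than $1/(2\sqrt n)$ from the span $H$ of the rows outside $J$. Now fix $J$ and condition on the rows outside it. Take a basis $(v^j)_{j\in J'}$ of $H^\perp$ of the same kind. A row $i$ that is this close to $H$ satisfies $|(Gv^j)_i|<1/2$ for all $j\in J'$. Given its entries outside $J'$, these inequalities determine its entries in $J'$. Thus
\[
\PP(N\ge k)\le\binom nk\bar p^{\,k(k-1)}.
\]
By \eqref{eq:vol} and the Cauchy--Schwarz inequality,
\[
\E M^{\gamma/4}\le\sum_{k=0}^n\binom nkC^k\bar p^{\,k(k-1)/2}\le e^{C\log^2n}.
\]
\end{IEEEproof}

\subsection{Resonant Frequencies}

Put $\rho=n^3$, $R=n^6$, and $B=W_{20}\cdots W_1$. For $y\in\R^n$, define
\[
\Phi(y)=\sup\{|\phi(y+h)|:\ h\in\mathbb C^n,\ |h|_\infty\le1/n\}.
\]
Then $|\phi|\le\Phi\le e$, and $\Phi(y+z\one)=\Phi(y)$ for real $z$. Stochastic matrices do not increase the maximum norm, so \eqref{eq:phi} gives
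\begin{equation}\label{eq:sub}
\Phi(y)^2\le\E\,\Phi(Wy)^2 .
\end{equation}
Given $\alpha>0$, call $y$ \emph{resonant} if
\[
\Phi(y)^2>e^{-\alpha n}\,\E\,\Phi(By)^2 .
\]

\begin{lemma}\label{lem:res}
If $\alpha>0$ is a sufficiently small constant, the resonant points of any ball of radius $R$ are covered by at most $e^{2\alpha n}$ balls of radius $\rho$.
\end{lemma}

\begin{IEEEproof}
Let $z$ be the center of the ball. It suffices to consider points $y=z+u$ with $u\perp\one$ and $|u|\le R$. Write $B=\one w^T+\Pi B$, where $w=B^T\one/n$. Let $\mathcal G$ be the event that $|\Pi Bv|_\infty\le n^{-9}|v|_\infty$ for all $v\in\mathbb C^n$. By Lemma~\ref{lem:step}(a), $|\Pi B|\le Cn^{-10}$ with probability at least $1-e^{-cn}$. Hence $\PP(\mathcal G^c)\le e^{-cn}$. Put
\[
\Psi=1_{\mathcal G}\sup_{|h|_\infty\le1/(2n)}|\phi(Bz+h)|,\qquad \Gamma^2=\E\Psi^2 .
\]
On $\mathcal G$ we have $|\Pi Bu|_\infty\le1/(2n)$. Therefore $\Psi\le\Phi(By)$, and
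\begin{equation}\label{eq:gamma}
\Gamma^2\le\E\,\Phi(By)^2\qquad\text{for every such }y.
\end{equation}

By \eqref{eq:phi}, we have $1_{\mathcal G}\,\phi(B(z+u+h))=e^{\ii w^Tu}f_B(u,h)$, where
\[
f_B(u,h)=1_{\mathcal G}\,e^{\ii w^Th}\phi\bigl(Bz+\Pi B(u+h)\bigr).
\]
This function is entire in $(u,h)\in\mathbb C^{2n}$. Its modulus is at most $e\Psi$ on the polydisc $|u|_\infty\le n^7$, $|h|_\infty\le1$. Cauchy's estimates give an expansion over multi-indices $\mathbf k\in\Z_{\ge0}^{2n}$,
\[
f_B(u,h)=\sum_{\mathbf k}c_{\mathbf k}(B)\,(u/n^7,h)^{\mathbf k},\qquad|c_{\mathbf k}(B)|\le e\Psi .
\]
For $|u|\le R$ and $|h|_\infty\le1/n$, each monomial has modulus at most $n^{-|\mathbf k|}$. Moreover, $\sum_{\mathbf k}n^{-|\mathbf k|}=(1-1/n)^{-2n}\le16$. Define
\[
H(u)=\sum_{\mathbf k}n^{-|\mathbf k|}\bigl|\E[c_{\mathbf k}(B)e^{\ii w^Tu}]\bigr| .
\]
Split $\phi(y+h)=\E\phi(B(y+h))$ according to $\mathcal G$, and use the Cauchy--Schwarz inequality on $\mathcal G^c$. This gives
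\[
\Phi(y)\le H(u)+e^{-cn}\bigl(\E\,\Phi(By)^2\bigr)^{1/2}.
\]
If $\alpha$ is small and $y$ is resonant, then \eqref{eq:gamma} yields
\begin{equation}\label{eq:H}
H(u)>\tfrac12e^{-\alpha n/2}\,\Gamma .
\end{equation}

Let $z+u_1,\dots,z+u_L$ be resonant points of the ball at mutual distances larger than $\rho$. Apply Lemma~\ref{lem:mid}(c), with $K=10$ and the probability vector $\one/n$, to the differences $u_l-u_{l'}$. The Gram matrix of the random variables $e^{\ii w^Tu_l}$ has unit diagonal and off-diagonal entries of modulus at most $e^{-c_2n}$, where $c_2>0$ does not depend on $\alpha$. Its norm is thus at most $1+Le^{-c_2n}$. Hence, for each $\mathbf k$,
\[
\sum_{l=1}^L\bigl|\E[c_{\mathbf k}(B)e^{\ii w^Tu_l}]\bigr|^2\le(1+Le^{-c_2n})\,e^2\Gamma^2 .
\]
Minkowski's inequality gives $\sum_lH(u_l)^2\le C(1+Le^{-c_2n})\Gamma^2$. Comparing with the strict inequality \eqref{eq:H}, we find $Le^{-\alpha n}\le C(1+Le^{-c_2n})$. For $\alpha\le c_2/2$, this forces $L\le e^{2\alpha n}$. A maximal separated family provides the centers of the covering.
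\end{IEEEproof}

From now on we fix such an $\alpha$ with $\alpha\le\beta/8$.

\subsection{Counting Trajectories Backward}

Fix $y$ with $\|y\|>101\rho$, and put $y(k)=W_k\cdots W_1y$. The time
\[
T=\min\{k:\|y(k)\|\le101\rho\}
\]
is almost surely finite. For $k\ge1$, let $\chi_k$ be the indicator of $\|y(k)\|\ge0.9\sigma\|y(k-1)\|$. Let $\nu_k$ be the indicator that $y(k-1)$ is not resonant. Define
\[
Q_k=M(W_k)\,e^{2\alpha n}\,n^{4n\nu_k},\qquad Z_t=\prod_{k=1}^t\frac{e^{\beta n\chi_k}}{4Q_k}.
\]

\begin{lemma}\label{lem:back}
For every $t\ge1$, we have $\E[Z_t1_{\{T=t\}}]\le e^{\beta n}$.
\end{lemma}

\begin{IEEEproof}
Fix one of the $4^t$ possible patterns $(\chi_k,\nu_k)_{k\le t}$, and regard these numbers as deterministic. We build finite families of balls $\mathcal B_t,\dots,\mathcal B_0$, where $\mathcal B_k$ depends only on the pattern and on $W_{k+1},\dots,W_t$. The family $\mathcal B_t$ consists of the ball of radius $101\rho$ about the origin. We pass from $\mathcal B_k$ to $\mathcal B_{k-1}$ in two stages.

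\emph{Pruning.} If $k<t$ and $\chi_k=1$, keep a ball with center $z$ only if $\|z\|>100\rho$ and the event of Lemma~\ref{lem:step}(c) holds for $z$ and $W_k$. In all other cases, keep every ball.

\emph{Branching.} By Lemma~\ref{lem:cover}, cover the preimage under $W_k$ of each remaining ball by $M(W_k)$ balls of radius $R$. If $\nu_k=1$, cover each of these by at most $(3R/\rho)^n\le n^{4n}$ balls of radius $\rho$. If $\nu_k=0$, cover only its resonant points, by at most $e^{2\alpha n}$ balls of radius $\rho$. These small balls form $\mathcal B_{k-1}$.

Each remaining ball has at most $Q_k$ descendants. The centers in $\mathcal B_k$ are independent of $W_k$. So for $k<t$, Lemma~\ref{lem:step}(c) gives
\[
\E\bigl[\#\mathcal B_{k-1}/Q_k\bigm|W_{k+1},\dots,W_t\bigr]\le e^{-\beta n\chi_k}\,\#\mathcal B_k .
\]
Also, $\#\mathcal B_{t-1}\le Q_t$. Taking conditional expectations successively for $k=1,\dots,t-1$, we obtain
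\begin{equation}\label{eq:count}
\E\Bigl[\#\mathcal B_0\prod_{k=1}^t\frac{e^{\beta n\chi_k}}{Q_k}\Bigr]\le e^{\beta n}.
\end{equation}

Suppose now that $T=t$ and that the actual trajectory has the chosen pattern. We claim that $y(k)$ lies in a ball of $\mathcal B_k$ for every $k\le t$. This holds for $k=t$. If it holds for some $1\le k<t$, the center $z$ of that ball satisfies $\|z\|>100\rho$, because $\|y(k)\|>101\rho$. When $\chi_k=1$, the vector $y(k-1)$ witnesses the event of Lemma~\ref{lem:step}(c), so the ball survives the pruning. In all cases, the branching stage then covers $y(k-1)$. This proves the claim, and so $\#\mathcal B_0\ge1$. Summing \eqref{eq:count} over the $4^t$ patterns completes the proof.
\end{IEEEproof}

\subsection{Smoothness of the Consensus Value}

We can now combine the gain at nonresonant frequencies with the count of trajectories.

\begin{theorem}\label{thm:smooth}
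Let $p\in(0,1)$, and let $b>0$ be algebraic but not an algebraic integer. There are $c,C_1,n_0>0$, depending only on $p$ and $b$, such that for $n\ge n_0$ and every $y\in\R^n$ with $\|y\|>0$,
\begin{equation}\label{eq:decay}
|\E e^{\ii\pi^Ty}|\le\Bigl(\frac{n^{C_1}}{\|y\|}\Bigr)^{s_n},\qquad s_n=\frac{cn}{\log^2n}.
\end{equation}
Consequently, for every nonconstant $x(0)$, the consensus value has a density of class $C^k(\R)$ for all integers $0\le k<s_n-1$. More generally, if $r$ initial conditions are linearly independent modulo $\one$, their consensus values have a joint density of class $C^k(\R^r)$ for all $0\le k<s_n-r$.
\end{theorem}

\begin{IEEEproof}
Taking $C_1\ge4$, we may assume $\|y\|>101\rho$. Let $N=\sum_{k\le T}\nu_k$ and $a=\alpha n/20$. We first show that
\begin{equation}\label{eq:fk}
\Phi(y)^2\le e^2\,\E e^{-aN}.
\end{equation}
Define stopping times by $\tau_0=0$, with $\tau_{j+1}=\tau_j+1$ if $y(\tau_j)$ is resonant, and $\tau_{j+1}=\tau_j+20$ otherwise. Let $J_j$ be the number of long moves among the first $j$ moves. By \eqref{eq:sub} and the definition of resonance, $e^{-\alpha nJ_j}\Phi(y(\tau_j))^2$ is a submartingale. Hence $\Phi(y)^2\le e^2\E e^{-\alpha nJ_j}$. Every nonresonant time lies in an interval $[\tau_j,\tau_{j+1})$ of length $20$, so $\lim_jJ_j\ge N/20$. Dominated convergence gives \eqref{eq:fk}.

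Choose $\theta=c_3/\log n$, with $c_3>0$ so small that
\[
3\theta\le\gamma/4,\qquad 4\theta n\log n\le2a .
\]
Let $s=c_4n/\log^2n$, where $c_4>0$ is chosen below. By the Cauchy--Schwarz and Jensen inequalities and Lemma~\ref{lem:back},
\begin{equation}\label{eq:cs}
\bigl(\E[e^{-aN}1_{\{T=t\}}]\bigr)^2\le e^{\theta\beta n}\,\E\bigl[e^{-2aN}Z_t^{-\theta}1_{\{T=t\}}\bigr].
\end{equation}
On $\{T=t\}$, the factor $e^{-2aN}$ cancels all the factors $n^{4n\theta\nu_k}$ in $Z_t^{-\theta}$. On this event we also have $1\le(101\rho/\|y(t)\|)^s$. The last expectation in \eqref{eq:cs} is therefore at most
\[
\Bigl(\frac{101\rho}{\|y\|}\Bigr)^s\,\E\prod_{k=1}^t\bigl(4e^{2\alpha n}M(W_k)e^{-\beta n\chi_k}\bigr)^\theta\Bigl(\frac{\|y(k-1)\|}{\|y(k)\|}\Bigr)^s .
\]
Condition on $W_1,\dots,W_{k-1}$. Lemmas~\ref{lem:cover}, \ref{lem:step}(b), and \ref{lem:neg} give, respectively,
\[
\E M(W_k)^{3\theta}\le e^{C\log^2n},\qquad
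\E e^{-3\theta\beta n\chi_k}\le2e^{-3\theta\beta n},\qquad
\E\Bigl(\frac{\|y(k-1)\|}{\|y(k)\|}\Bigr)^{3s}\le2n^{3Cs}.
\]
By H\"older's inequality, the conditional expectation of the $k$th factor is at most
\[
\exp\bigl(2\alpha\theta n-\theta\beta n+Cs\log n+C\log^2n\bigr).
\]
Choose $c_4$ so that $Cs\log n\le\theta\beta n/4$. Since $\alpha\le\beta/8$, the bound is then at most $1/4$ for large $n$. Taking square roots in \eqref{eq:cs} and summing over $t\ge1$, we get
\[
\E e^{-aN}\le e^{\theta\beta n/2}\,(101\rho/\|y\|)^{s/2}.
\]
Now $e^{\theta\beta n}\le n^{Cs}$, so \eqref{eq:fk} proves \eqref{eq:decay} with $s_n=s/4$.

Finally, if $x^1,\dots,x^r$ are independent modulo $\one$, then $\|\sum_jt_jx^j\|$ is a norm on $\R^r$. The joint characteristic function of their consensus values is therefore $O(|t|^{-s_n})$. Fourier inversion gives the densities.
\end{IEEEproof}

\section{Large Networks and Sharpness}\label{sec:large}

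The prefactor in \eqref{eq:decay} is only a power of $n$, so the bound takes effect at frequencies that Lemma~\ref{lem:mid} already reaches. This identifies the shape of the density. Let $\bar x(0)$ be the initial average, and put
\[
v_n=\frac{1-p}{p\,n^3}\sum_{i=1}^n\bigl(x_i(0)-\bar x(0)\bigr)^2 .
\]
For fixed $p$, this is the leading term of the variance found in \cite{PTJ09} for $b=1$.

\begin{theorem}\label{thm:llt}
Let $p$ and $b$ be as in Theorem~\ref{thm:smooth}. For each large $n$, let $x(0)\in\R^n$ be nonconstant, with
\begin{equation}\label{eq:deloc}
\max_i|x_i(0)-\bar x(0)|\le\|x(0)\|/\log n .
\end{equation}
Let $f_n$ be the density of $(x^*-\bar x(0))/\sqrt{v_n}$. For every fixed integer $j\ge0$,
\[
\sup_{u\in\R}\Bigl|\frac{d^j}{du^j}\Bigl(f_n(u)-\frac{e^{-u^2/2}}{\sqrt{2\pi}}\Bigr)\Bigr|\longrightarrow0\qquad(n\to\infty).
\]
In particular, the law converges to the standard Gaussian in total variation.
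\end{theorem}

\begin{IEEEproof}
Put $h=\Pi x(0)/\|x(0)\|$. We first prove weak convergence. Using the identity in law $\pi=W^T\pi$ and Lemma~\ref{lem:step}(a), we have $\pi\in\mathcal S$ and $|\Pi\pi|\le|W\Pi|\,(C_0/n)^{1/2}\le C/n$ with probability tending to one. On this event, $\sum_i\pi_i^2=n^{-1}+O(n^{-2})$.

The variable $\pi^Th$ has the law of $\sum_i\pi_i(Wh)_i$, whose terms are independent given $\pi$. By symmetry, $\E Wh=\kappa h$ with $|\kappa|\le C/n$. So the conditional mean is $\kappa\pi^Th=O(n^{-2})$. By \eqref{eq:row} in the Appendix and \eqref{eq:deloc}, the conditional variance is $(1+o(1))(1-p)/(pn^3)$, and the sum of the fourth central moments is $O(n^{-7})$. Lyapunov's central limit theorem gives $\hat f_n(t)\to e^{-t^2/2}$ for each $t$.

Next, $\hat f_n(t)=\phi(y)$ with $y=t\sqrt{pn^3/(1-p)}\,h$. Fix an integer $K\ge\max(4,C_1+1)$. We apply Lemma~\ref{lem:mid} with $w=\pi$, taken independent of the matrices, and distinguish four ranges.
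\begin{enumerate}
\item Suppose $\|y\|\le\frac12c_0n^2\log n$. By \eqref{eq:deloc}, all differences $|y_i-y_l|$ are at most $c_0n^2$. A uniformly random matching with $\lfloor n/2\rfloor$ pairs has expected sum of squared differences at least $\|y\|^2$, so some matching attains this value. Part (a) gives $|\hat f_n(t)|\le e^{-ct^2}+e^{-cn}$.
\item If $\frac12c_0n^2\log n\le\|y\|\le c_1n^3$, part (b) gives $|\hat f_n(t)|\le e^{-c\log^2n}$.
\item If $c_1n^3\le\|y\|\le n^K$, part (c) gives $|\hat f_n(t)|\le e^{-cn}$.
\item The integral of $|t|^j|\hat f_n(t)|$ over $\|y\|\ge n^K$ is at most $n^{O(1)-s_n}$, by \eqref{eq:decay}.
\end{enumerate}
The first three ranges have polynomial length. Hence $\int|t|^j|\hat f_n(t)-e^{-t^2/2}|\,dt\to0$. Fourier inversion and Scheff\'e's lemma finish the proof.
\end{IEEEproof}

As an example, take $x_i(0)=i/n$, the initial condition simulated in \cite{PTJ09}, and keep $p$ fixed. Then \eqref{eq:deloc} holds and $v_n\sim(1-p)/(12pn^2)$. For $b=1.001$, the total variation distance from $x^*$ to the corresponding Gaussian tends to zero. For $b=1$, this distance equals one for every $n\ge2$.

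The last result shows that neither the order of smoothness nor the hypothesis on $b$ can be changed freely.

\begin{proposition}\label{prop:limits}
Fix $p\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $b>0$, $n\ge2$, and $x(0)=e_1$. If $x^*$ has a density of class $C^k(\R)$, then
\[
k+1\le\frac{(n-1)\log\frac1{p(1-p)}}{\log\bigl(1+(n-1)/b\bigr)} .
\]
\item[(b)] For every $b$ in a residual subset of $(0,\infty)$, there are infinitely many $n$ for which the law of $x^*$ is singular for all $x(0)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) With probability $(p(1-p))^{n-1}$, agent $1$ listens to everyone and nobody listens to agent $1$. In that case $We_1=\epsilon e_1$, where $\epsilon=b/(b+n-1)$. Thus $\PP(0\le x^*\le\epsilon^t)\ge(p(1-p))^{(n-1)t}$ for all $t$. A $C^k$ density that vanishes on the negative axis makes this probability $O(\epsilon^{(k+1)t})$. Let $t\to\infty$.

(b) Let $b_0>0$ be an algebraic integer and $n\ge n_0(b_0)$. Let the schedule of Theorem~\ref{thm:atomic} have length $\ell$ and probability $q$. For any $\epsilon>0$ and all $b$ close enough to $b_0$, this schedule shrinks $\max_ix_i-\min_ix_i$ by a factor $\epsilon$. Almost surely, for all large $t$, it occupies at least $qt/2$ of the first $t$ blocks of length $\ell$. Then $x^*$ lies in a deterministic union of at most $2^{n^2\ell t}$ intervals of length $O(\epsilon^{qt/2})$. For small $\epsilon$, the total lengths are summable in $t$, so the law is singular.

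The positive algebraic integers are dense. So for each $m$, the weights that give singularity for some $n\ge m$ contain a dense open set. Intersect these sets over $m$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:concl}

For a fixed link probability and an algebraic self-weight, the consensus value on a large switching directed Erd\H{o}s--R\'enyi network is either purely atomic or, for every nonconstant initial condition, has a density with at least $cn/\log^2n$ derivatives. The first case occurs exactly when the self-weight is an algebraic integer. In the second case, the density is asymptotically Gaussian under \eqref{eq:deloc}.

The threshold on $n$ is not computed here, and the proof of smoothness does not cover the sparse regime $p=c/n$. It also remains to close the gap between $n/\log^2n$ and $n/\log n$, to treat Lebesgue-almost every self-weight, and to decide whether the whole vector $\pi$ has a density on the simplex.

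\appendix[Estimates for the Weight Matrices]

Let $\tilde A$ be obtained from $A$ by filling the diagonal with independent Bernoulli$(p)$ variables. Put
\[
X=\frac{\tilde A-p\one\one^T}{\sqrt{np(1-p)}},\qquad Y=\Pi X\Pi .
\]
The entries of $X$ are independent and identically distributed, centered, and of variance $1/n$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:step}]
The standard norm bound for matrices with independent bounded entries \cite[Thm.~4.4.5]{Ver18} gives $|X|\le C$ with probability at least $1-e^{-cn}$, and also $\E|X|^6\le C$. For each fixed $\epsilon>0$, all $b+d_i$ lie in $(1\pm\epsilon)np$ outside an event of exponentially small probability. Moreover,
\[
G\Pi=\sqrt{np(1-p)}\,X\Pi+\Lambda\Pi ,
\]
where $\Lambda$ is diagonal and $|\Lambda|\le b+1$. These facts give (a). With $\epsilon$ small enough, they also give
\begin{equation}\label{eq:approx}
\PP\bigl(|\sigma^{-1}\Pi W-Y|>0.01\bigr)\le e^{-cn}.
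\end{equation}

For (b), take a unit vector $y\perp\one$. Then $\E|Yy|^2=1-1/n$, and $|Yy|$ is a convex, $Cn^{-1/2}$-Lipschitz function of the entries of $\tilde A$. By Talagrand's concentration inequality for convex Lipschitz functions \cite[Ch.~7]{BLM13}, $|Yy|\ge0.95$ with probability at least $1-e^{-cn}$. Now use \eqref{eq:approx}.

For (c), take a unit vector $z\perp\one$ and put
\[
F=\min_{|y|\le1.2}|Yy-z|^2\le1 .
\]
If $y$ is as in (c), then $|\sigma\Pi y|\le1.01/0.9<1.2$. Outside the event in \eqref{eq:approx}, this implies $F\le0.022^2<0.001$. It remains to show that $\PP(F<0.001)\le e^{-cn}$.

We first bound $\E F$ from below. Permutation invariance gives $\E(YY^T)^k=m_k\Pi$, where $m_k=\E\,\mathrm{tr}(YY^T)^k/(n-1)$. The matrices $X$ and $Y$ differ by rank at most two, and $|Y|\le|X|$. So $m_1,m_2,m_3$ tend to the Marchenko--Pastur moments $1,2,5$ \cite{BS10}. For $u=(3I-YY^T)z$, we get
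\[
\E\,u^Tz\to2,\qquad\E|Y^Tu|^2\to9-12+5=2,\qquad\E|u|^2\to9-6+2=5 .
\]
Using a minimizer in the definition of $F$, we have $u^Tz\le1.2\,|Y^Tu|+|u|\sqrt F$. Taking expectations yields $2\le1.2\sqrt2+\sqrt{5\,\E F}+o(1)$. Hence $\E F\ge0.01$ for large $n$, uniformly in $z$.

Let $y\perp\one$ be a minimizer and $r=Yy-z$, so that $r\perp\one$ and $|r|\le1$. Changing the $(i,j)$ entry of $\tilde A$ increases $F$ by at most
\[
Cn^{-1/2}|r_i|\,|y_j|+Cn^{-1}y_j^2 .
\]
The squares of these bounds sum to at most $C/n$. We use the following inequality \cite[Thm.~6.7]{BLM13}. If a function $F$ of independent variables is such that the squares of its largest possible one-coordinate increases always sum to at most $v$, then $\PP(F<\E F-t)\le e^{-t^2/(2v)}$. Taking $t=0.009$ proves (c).
\end{IEEEproof}

We also need an estimate for a single row. For a unit vector $h\perp\one$, put $\xi_i=\sum_j(\tilde a_{ij}-p)h_j$. Then
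\[
np\,(Wh)_i=\frac{np}{b+d_i}\bigl(\xi_i+(b-\tilde a_{ii})h_i\bigr).
\]
The first factor is $1+O(n^{-1/2})$ in $L^8$, by binomial tail bounds. The variable $\xi_i$ is centered and bounded in $L^8$. Therefore
\begin{equation}\label{eq:row}
\E\xi_i^2=p(1-p),\qquad\E\xi_i^4\le C,\qquad\bigl(\E|np\,(Wh)_i-\xi_i|^4\bigr)^{1/4}\le C\bigl(|h_i|+n^{-1/2}\bigr).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mid}]
(a) For each row $i$ and each pair $\{j,l\}\in\mathcal M$ that does not contain $i$, reveal only $a_{ij}+a_{il}$. Reveal all other entries of $A$. This determines the degrees. Call $(i,\{j,l\})$ \emph{active} if the revealed sum is one. These events are independent and have probability $2p(1-p)$. In each active position, the link is equally likely to go to $j$ or to $l$, independently of the other positions. The conditional expectation of $e^{\ii w^TWy}$ thus has modulus
\[
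\prod_{\text{active}}\Bigl|\cos\frac{w_i(y_j-y_l)}{2(b+d_i)}\Bigr| .
\]
If all $d_i\ge np/2$ and $c_0$ is small, all the angles have modulus at most one. The product is then at most
\[
\exp\Bigl(-\sum_{\text{active}}\frac{w_i^2(y_j-y_l)^2}{32n^2}\Bigr),
\]
and each term of this sum is at most one. Average over the active positions, and use $\sum_{i\ne j,l}w_i^2\ge1/(2n)$. The event that some degree is smaller than $np/2$ contributes at most $e^{-cn}$.

(b) Assume $\|y\|>0$ and put $h=\Pi y/\|y\|$. For at least $n/4$ of the pairs $\{2j-1,2j\}$, both coordinates of $h$ have modulus at most $4n^{-1/2}$. For each such pair, \eqref{eq:row} and the Paley--Zygmund and Markov inequalities show that
\[
c\|y\|/n\le|(W_1y)_{2j-1}-(W_1y)_{2j}|\le C\|y\|/n
\]
with probability at least $c$. These events are independent. So at least $cn$ of them occur, with probability at least $1-e^{-cn}$. If $c_1$ is small, the differences are at most $c_0n^2$, and their squares sum to at least $c\|y\|^2/n$. Condition on $W_1$ and apply (a) to $W_2$.

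(c) Let $\tau$ be the first $k\ge0$ with $\|W_k\cdots W_1y\|\le c_1n^3$. By Lemma~\ref{lem:step}(a) and (b), outside an event of probability $e^{-cn}$, we have $\tau\le2K-5$ and $\|W_\tau\cdots W_1y\|\ge cn^{5/2}$. For each $k\le2K-5$, the event that $\tau=k$ and that this lower bound holds depends only on $W_1,\dots,W_k$. Condition on all matrices except $W_{k+1}$ and $W_{k+2}$. The vector $(W_{2K}\cdots W_{k+3})^Tw$ belongs to $\mathcal S$ with probability at least $1-e^{-cn}$. Part (b) then bounds the conditional expectation by $e^{-cn}$. Sum over $k$.
\end{IEEEproof}

\end{document}
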